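\documentclass[onecolumn,aps,prl]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\xb}{\bar{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}{\tau_{net}}
\newcommand{\ts}{\tau_{set}}
\newcommand{\tm}{\tau_{mem}}
\DeclareMathOperator{\erf}{erf}

\begin{document}

\title{Mean Field Speed Limits for the Output of Trained Recurrent Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A random network trained to hold a fixed point can keep a fast linear
output response while its internal time constant $\tn$ diverges at the
edge of chaos. We determine how much of this separation any readout can
retain beyond linear response. We treat infinitely large rate networks
with Gaussian recurrent and feedback weights, at a stable target with
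$2\le\tn<\infty$, and take the worst case over small inputs along random
directions not seen in training. After the inputs stop, the best readout
of large norm $B$ relaxes faster than the reservoir by a factor
$\Theta(\log B)$ for erf neurons and $\exp\Theta(\sqrt{\log B})$ for tanh
neurons, until the single neuron time scale is reached. The limit holds
for every training algorithm, and explicit readouts for a single target
attain these orders. Keeping the settling time bounded near the edge of
chaos thus costs a norm of $\exp\Theta(\tn)$ for erf and
$\exp\Theta(\log^{2}\tn)$ for tanh. Finally, if weak inputs persist, no
readout of finite norm forgets earlier inputs with a time constant below
$\tn/2$.
\end{abstract}
\maketitle

\noindent Neural circuits can produce steady outputs from activity that is
itself variable \cite{rokni,druckmann}. Rivkind and Barak \cite{RB} found a
mechanism for this in reservoir computing \cite{jaeger,maass}. In a sigmoidal
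network trained by least squares to hold a fixed point, the linearized output
has a time constant that stays finite as the reservoir approaches chaos
\cite{SCS}, because pole-zero cancellation hides the slow modes from the
readout. They also observed that algorithms such as FORCE \cite{force} have
more freedom than least squares, and can use it to improve stability.

Later work explored this freedom. Stability has been related to the geometry of
the readout \cite{MO18,MO19} and to the conditioning of the regression
\cite{susman}. Closest to our question, Schuessler et al.\ \cite{schuessler}
showed that a readout correlated with the reservoir can place prescribed
spectral outliers, at a norm that grows exponentially with their number. Qian
and Pehlevan \cite{qian} derived trade-offs between weight cost, activity and
noise sensitivity in linear networks. These results do not say whether some
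readout can hide the slow modes from the \emph{nonlinear} response, or at what
cost.

In this Letter we answer both questions in the mean field limit of Gaussian
reservoirs, for small inputs along directions unknown to the training. We first
show that every stable readout senses the variance of the internal perturbation
at some finite order. We then prove that this order limits the relaxation rate,
however the readout is correlated with the reservoir. Next, we construct readouts
that attain the limit in order of magnitude (on a logarithmic scale for tanh).
The answer is very different for tanh and erf, although the two are often used
interchangeably. Last, we show that at most a factor of two of the speed-up
survives in the presence of ongoing input.

\paragraph*{Model and Training Protocol}

We study the network of \cite{RB},
\begin{equation}
\dot x=-x+W\phi(x)+wz+u(t),\qquad z=\ip{n}{\phi(x)},\label{eq:net}
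\end{equation}
with $\phi=\tanh$ or $\phi=\erf$. Here $\ip ab=N^{-1}a^{T}b$ and
$\|a\|^{2}=\ip aa$. The $W_{ij}\sim\mathcal N(0,g^{2}/N)$ and the feedback
weights $w_{i}\sim\mathcal N(0,1)$ are independent. The readout $n=Nw_{out}$ may
depend on $W$ and $w$ in any way. An \emph{input} is a finite sum
$u(t)=\sum_{c}u_{c}(t)\xi_{c}$. The $\xi_{c}$ are independent standard Gaussian
vectors, independent of $(W,w,n)$, and the $u_{c}$ are continuous with compact
support. Its size is $\|u\|_{\infty}=\sup_{t}(\sum_{c}u_{c}(t)^{2})^{1/2}$. Thus
each neuron receives its own copy of a weak colored noise.

The limit $N\to\infty$ is taken first. To cover all readouts at once we write it
in operator form, in the spirit of \cite{yang,operators}. Let $H$ be the space of
square integrable functions of independent standard Gaussian variables $w$,
$\xi_{1},\xi_{2},\dots$, $\chi_{1},\chi_{2},\dots$, with $\ip ab=\E\,ab$. Let $\G$
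be the closed linear span of these variables. Choose an orthonormal basis
$(e_{i})$ of $H$ and set $We_{i}=g\chi_{i}$. The variables $Wa$ are then jointly
Gaussian, independent of $w$ and the $\xi_{c}$, and
$\ip{Wa}{Wb}=g^{2}\ip ab$. The \emph{mean field network} is \eqref{eq:net}, read
as an equation for $x(t)\in\G$.

The information available to training is the smallest $\sigma$-field $\F_{0}$
such that $w$ is measurable and $H_{0}=L^{2}(\F_{0})$ is invariant under $W$. A
\emph{readout} is any $n\in H_{0}$. The Supplemental Material shows that these
are exactly the limits of finite network readouts of bounded norm, and that the
outputs converge.

Fix a target $A>0$. Let $q$ be the solution of
$q=A^{2}+g^{2}\E\,\phi(\sqrt q\,w)^{2}$, and put
\begin{equation}
\sigma^{2}=q-A^{2},\qquad\rho^{2}=g^{2}\E\,\phi'(\sqrt q\,w)^{2},\qquad
\tn=(1-\rho)^{-1}.
\end{equation}
\emph{We assume throughout that $1/2\le\rho<1$.} The edge of chaos is
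$\rho\to1$. The iterates $\xb_{0}=\sqrt q\,w$, $\xb_{l+1}=W\phi(\xb_{l})+Aw$ are
jointly Gaussian with variance $q$. The Hermite expansion of $\phi$, with
$1-c^{i}\le i(1-c)$ for $|c|\le1$, gives
$\|\xb_{l+1}-\xb_{l}\|\le\rho\|\xb_{l}-\xb_{l-1}\|$. They therefore converge to a
steady state
\begin{equation}
\xb=Aw+\eta\in H_{0},\qquad\eta=W\phi(\xb)\sim\mathcal N(0,\sigma^{2}).
\end{equation}
The network rests at $\xb$ until the input begins. From
$\sigma^{2}=\rho^{2}\E\phi(\xb)^{2}/\E\phi'(\xb)^{2}$ and
$\E\phi'(\xb)^{2}\ge c(1+q)^{-1/2}$ we get $c(A)\le\sigma^{2}\le C(1+A)$,
uniformly in $\rho$.

Let $R'$ denote multiplication by $\phi'(\xb)$. For $v\in\G$,
\begin{equation}
\|WR'v\|\le\rho\|v\|,\quad\text{with equality if }v\perp\xb.\label{eq:contr}
\end{equation}
Indeed, the part of $v$ orthogonal to $\xb$ is independent of $\xb$, and
$\E\,\xb^{2}\phi'(\xb)^{2}\le q\,\E\phi'(\xb)^{2}$ because $\phi'^{2}$ decreases
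in $|x|$. The closed loop Jacobian on $\G$ is $Jv=-v+WR'v+w\ip n{R'v}$. It is a
rank one perturbation of $WR'-1$, so outside the disk $|1+\lambda|\le\rho$ its
spectrum consists of the solutions of
\begin{equation}
G^{OL}(\lambda)\equiv\ip n{R'(1+\lambda-WR')^{-1}w}=1.\label{eq:gain}
\end{equation}
We call $n$ \emph{stable} if $\ip n{\phi(\xb)}=A$ and \eqref{eq:gain} has no
solution with $\mathrm{Re}\,\lambda\ge0$. This is the criterion of \cite{RB}.
Since $J$ is bounded, it implies that $\|e^{Jt}\|$ decays exponentially.

\paragraph*{Speed limits for the output}

The \emph{settling time} $\ts(n)$ is the infimum of all $\tau$ for which there
are $\delta,C>0$ such that
\[
|z(t)-A|\le Ce^{-t/\tau}\qquad(t\ge0)
\]
for every input of size at most $\delta$ that vanishes for $t\ge0$. Let
$\tau_{*}(B)$ be the infimum of $\ts(n)$ over stable readouts with
$\|n\|\le AB$.

Our main result is that, in the mean field network with $1/2\le\rho<1$, there are
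positive $c,C,B_{0}$ depending only on $A$ such that for all $B\ge B_{0}$
\begin{align}
\frac{c\,\tn}{\log B} & \le\tau_{*}(B)\le\max\Big\{2,\frac{C\,\tn}{\log B}\Big\}
&  & (\phi=\erf),\label{eq:mainerf}\\
\frac{c\,\tn}{\log B}\,e^{-2\sqrt{q\log B}} & \le\tau_{*}(B)\le
\max\Big\{2,C\,\tn\,e^{-2\sqrt{q_{*}\log B}}\Big\} &  & (\phi=\tanh).
\label{eq:maintanh}
\end{align}
Here $q_{*}=q$ if $\sigma\le A$, which holds for all sufficiently large targets,
and $q_{*}=4\sigma^{2}A^{2}/q$ otherwise. When $\sigma\le A$, the constant in the
exponent of \eqref{eq:maintanh} is thus exact.

In particular, no family of stable readouts of bounded norm keeps $\ts$ bounded
as $\rho\to1$. To keep it below a fixed value larger than $2$, the necessary and
sufficient norm is given by
\begin{equation}
\log B=\Theta(\tn)\quad(\erf),\qquad\log B=\Theta(\log^{2}\tn)\quad(\tanh),
\end{equation}
with $\log B\sim(\log\tn)^{2}/4q$ for tanh when $\sigma\le A$.

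The \emph{memory time} $\tm(n)$ is defined like $\ts$, with
$|z(t)-\tilde z(t)|$ in place of $|z(t)-A|$. Here $z,\tilde z$ are the outputs
for any two inputs of size at most $\delta$ that agree for $t\ge0$. Our second
result is that, in the same setting, every stable readout obeys
\begin{equation}
\tm(n)\ge\tn/2,\label{eq:mem}
\end{equation}
whatever its norm.

\paragraph*{Order of a readout}

The quantity that links norm to speed is the \emph{order} of $n$,
\begin{equation}
k=\min\{b\ge1:\ip n{\phi^{(2b)}(\xb)}\ne0\}.
\end{equation}
Adding independent Gaussian noise of variance $V$ to the state shifts the output
by an amount of order $V^{k}$. The single target least squares readout,
$n\propto\phi(\xb)$, has $k=1$. We claim that $\ip n{\phi(\xb)}=A$ and
$\|n\|\le AB$, which force $B\ge1$, imply
\begin{equation}
k\le C(A)\log2B\quad(\erf),\qquad
k\le\tfrac12\,e^{2\sqrt{q\log2B}}\log4B\quad(\tanh).\label{eq:order}
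\end{equation}
The proofs use only that $\ip n{\phi^{(2b)}(\xb)}=0$ for $1\le b<k$, so they also
show that $k$ is finite.

For erf, let $F(\zeta)=\ip n{\erf(\zeta\xb)}$. Gaussian smoothing with variance
$V$ turns $\erf(x)$ into $\erf(x/\sqrt{1+2V})$. Hence $F-A$ has a zero of order at
least $k$ at $\zeta=1$. Since $|\erf(x+iy)|\le1+2|y|e^{y^{2}}$, the function $F$ is
holomorphic and bounded by $CAB$ on the strip
$|\mathrm{Im}\,\zeta|<(8q)^{-1/2}$. The map
$\zeta\mapsto\tanh(\pi\sqrt{q/2}\,(\zeta-1))$ takes this strip onto the unit
disk. As $F(0)=0$, the Schwarz lemma gives
$A\le CAB\tanh^{k}(\pi\sqrt{q/2})$, which is the claim.

For tanh, $\phi^{(2b)}$ is an odd polynomial in $\phi$, of degree $2b+1$, that
vanishes at $\phi=1$. Counting dimensions, $\ip n{P(\phi(\xb))}=AP(1)$ for every
odd polynomial $P$ of degree at most $2k-1$. Take
$P(t)=T_{2k-1}(t\coth L)/T_{2k-1}(\coth L)$, with $T_{2k-1}$ the Chebyshev
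polynomial. Then $|P|\le1$ on $[-1,1]$. Also $|P|\le2\exp(-2ke^{-L})$ for
$|t|\le\tanh L$, because $\mathrm{arccosh}(\coth L)=\log\coth(L/2)\ge2e^{-L}$.
Using $\Pr(|\xb|>L)\le e^{-L^{2}/2q}$ and the Cauchy--Schwarz inequality,
\[
1\le B\big(2\exp(-2ke^{-L})+e^{-L^{2}/4q}\big).
\]
The choice $L=2\sqrt{q\log2B}$ gives \eqref{eq:order}.

The lower bounds in \eqref{eq:mainerf} and \eqref{eq:maintanh} will therefore
follow once we show that every stable readout satisfies
\begin{equation}
\ts(n)\ge\frac{\tn}{7k}.\label{eq:limit}
\end{equation}
The difficulty is that $k$ describes only the instantaneous response. The
reservoir stores the history of the perturbation, and a readout correlated with
$W$ might use that history to cancel the slow tail.

\paragraph*{Nonlinear response of a trained network}

Fix a stable $n$. Constants in time dependent estimates may now depend on $n$ and
on the network, but not on time or on the input.

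All derivatives of $\phi$ are bounded, and all $L^{p}$ norms with
$1\le p<\infty$ are equivalent on $\G$. So $v\mapsto\phi(\xb+v)$ is a $C^{\infty}$
map from $\G$ to $H$ with bounded derivatives. The deviation $v=x-\xb$ obeys
$\dot v=Jv+u+O(\|v\|^{2})$, and $\|e^{Jt}\|$ is integrable on $t\ge0$. By the
contraction principle in the space of bounded continuous functions of time,
$u\mapsto Z[u]=z-A$ is $C^{\infty}$ near $u=0$. For every $m$ we thus have,
\emph{uniformly in time},
\begin{equation}
Z[u]=\sum_{l=1}^{m}Z_{l}[u]+O(\|u\|_{\infty}^{m+1}),\label{eq:taylor}
\end{equation}
with $Z_{l}$ homogeneous of degree $l$. We now find the first nonzero term.

By minimality, $\F_{0}$ is generated by $\G_{0}=\R w\oplus WH_{0}$. The orthogonal
complement $\G_{1}$ of $\G_{0}$ in $\G$ is spanned by the $\xi_{c}$ and
$W(H_{0}^{\perp})$, and is independent of $\F_{0}$. Hence the conditional
expectation $\E_{0}$ given $\F_{0}$ commutes with $W$. For $v\in\G_{1}$ we have
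$R'v\perp H_{0}$. By \eqref{eq:contr}, $J$ therefore acts on $\G_{1}$ as
$\rho S-1$, where $S$ is an isometry of $\G_{1}$ whose range is orthogonal to all
$\xi_{c}$. In particular the vectors $S^{l}\xi_{c}$ are orthonormal.

Let $y=\E_{0}x$. Then $x-y\in\G_{1}$ is Gaussian and independent of $\F_{0}$. Its
variance is $\Delta=\Delta_{u}+O(\|u\|_{\infty}^{3})$, where
\begin{equation}
\Delta_{u}(t)=\Big\|\int_{-\infty}^{t}e^{(\rho S-1)(t-s)}u(s)\,ds\Big\|^{2}.
\end{equation}
Put $\phi_{k}(y,f)=\sum_{b=0}^{k}f^{b}\phi^{(2b)}(y)/(2^{b}b!)$, so that
$\E_{0}\phi(x)=\phi_{k}(y,\Delta)+O(\Delta^{k+1})$. Applying $\E_{0}$ to
\eqref{eq:net} shows that, up to errors $O(\Delta^{k+1})$, the pair $(y,z)$ solves
\begin{equation}
\dot y=-y+W\phi_{k}(y,f)+wz,\qquad z=\ip n{\phi_{k}(y,f)}\label{eq:aux}
\end{equation}
with $f=\Delta$. This auxiliary system makes sense for small bounded continuous
$f$ of either sign, and its Jacobian is the restriction of $J$ to $\G_{0}$. The
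same contraction argument gives a smooth map $f\mapsto\Phi[f]=z-A$, with
$Z[u]=\Phi[\Delta]+O(\|\Delta\|_{\infty}^{k+1})$.

Solve \eqref{eq:aux} order by order in $f$. Each order is obtained from $f$ and
the lower orders by bounded multilinear maps and convolution with the integrable
kernel $e^{Jt}$. By induction, the Taylor terms of $\Phi$ have the Volterra form
\cite{boyd}
\begin{equation}
\Phi_{j}[f](t)=\int K_{j}(ds)\prod_{i=1}^{j}f(t-s_{i}),
\end{equation}
with $K_{j}$ a finite symmetric signed measure on $[0,\infty)^{j}$.

The measures $K_{1},\dots,K_{k}$ cannot all vanish. If they did, then
$|\Phi[f]|\le C\|f\|_{\infty}^{k+1}$. Let $f$ be a triangular pulse of height
$\theta$ centered at $0$, and let its width tend to zero. Then $y(0)\to\xb$, so
$\Phi[f](0)\to\theta^{k}\ip n{\phi^{(2k)}(\xb)}/(2^{k}k!)$. This is a contradiction
for small $\theta$. From now on $j\le k$ is the first index with $K_{j}\ne0$, and
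$K=K_{j}$. We have shown that $Z_{2j}[u]=\Phi_{j}[\Delta_{u}]$.

Fast settling is inherited by this term. Let $0<\gamma_{0}<1/\ts$, and let $u$
vanish for $t\ge0$, with $\|u\|_{\infty}\le1$. By \eqref{eq:taylor}, the
polynomial $\sum_{l\le m}\delta^{l}Z_{l}[u](T)$ is $O(e^{-\gamma_{0}T})$ on an
interval $0\le\delta\le\delta_{m}e^{-\gamma_{0}T/(m+1)}$. All norms on polynomials
of degree at most $m$ are equivalent, so after rescaling the interval its
coefficient of $\delta^{2j}$ is $O(e^{-\gamma_{0}T(1-2j/(m+1))})$. Since $m$ is
arbitrary, for every $0<\gamma<1/\ts$,
\begin{equation}
|\Phi_{j}[\Delta_{u}](T)|\le Ce^{-\gamma T}\|u\|_{\infty}^{2j}\qquad(T\ge0).
\label{eq:fast}
\end{equation}
By time invariance the same holds for inputs that vanish for $t\ge2$.

\paragraph*{Persistence of the slow modes}

We show that \eqref{eq:fast} forces $\gamma\le7j/\tn$. Call $f$ \emph{reachable}
if $f=\Delta_{u}-\Delta_{\tilde u}$ for inputs vanishing for $t\ge2$. Variances
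produced by disjoint sets of channels $\xi_{c}$ add. Polarization of
\eqref{eq:fast} therefore gives
\begin{equation}
\Gamma_{T}(f_{1},\dots,f_{j})\equiv\int K(ds)\prod_{i}f_{i}(T-s_{i})
=O(e^{-\gamma T})\label{eq:polar}
\end{equation}
for reachable $f_{i}$, uniformly when the inputs that realize them are bounded.

There are two useful families of reachable functions. For the first, let $p$ be a
scalar $C^{1}$ function with compact support, and let $v$ be the linear response
to the input $p\,\xi_{1}$. The linear response to $(\dot p+p)\xi_{1}$ is
$p\,\xi_{1}+\rho Sv$, as one checks by differentiating. Its two terms are
orthogonal, so
\begin{equation}
\Delta_{(\dot p+p)\xi_{1}}-\Delta_{\rho p\xi_{1}}=p^{2}.\label{eq:square}
\end{equation}
Any compactly supported $C^{1}$ function $f$ equals
$[(f+p)^{2}-(f-p)^{2}]/4$, where $p$ is a cutoff equal to one on its support. If
$f$ vanishes for $t\ge1$ it is therefore reachable, with input sizes controlled by
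its $C^{1}$ norm alone.

For the second, fix a continuous $u_{0}\ge0$, nonzero and supported in $[-1,0]$,
and let $D=\Delta_{u_{0}\xi_{1}}$. Both $D$ and $\dot D$ are bounded and
continuous. For $t\ge0$, Parseval's identity gives
\begin{equation}
D(t)=\int_{0}^{2\pi}\frac{d\theta}{2\pi}\,e^{-2(1-\rho\cos\theta)t}
\Big|\int e^{(1-\rho e^{i\theta})s}u_{0}(s)\,ds\Big|^{2}
=\int_{\alpha}^{\beta}e^{-at}\nu(a)\,da,\label{eq:D}
\end{equation}
where $\alpha=2(1-\rho)$ and $\beta=2(1+\rho)$. This is a smoothed form of the
known relaxation law of random linear systems \cite{chalker}. The inner integral
has positive real part, since $|\rho s\sin\theta|<\pi/2$. So $\nu(a)$ lies between
positive multiples of $[(a-\alpha)(\beta-a)]^{-1/2}$.

Let $\psi$ be a smooth step that rises from $0$ on $t\le0$ to $1$ on $t\ge1$. For
$h\ge0$ the function $f_{h}(t)=\psi(t)D(t+h)$ differs from $D(t+h)$ by a member of
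the first family. It is thus reachable, uniformly in $h$. Define the entire
function
\begin{equation}
E_{T}(a)=\int K(ds)\prod_{i}\psi(T-s_{i})\,e^{-a_{i}(T-s_{i})},\qquad
a\in\mathbb C^{j}.
\end{equation}
Write out one factor of $E_{T}^{2}$ and use \eqref{eq:D}. By \eqref{eq:polar},
\begin{equation}
\int_{[\alpha,\beta]^{j}}E_{T}(a)^{2}\prod_{i}\nu(a_{i})\,da
=\int K(ds)\,\Gamma_{T}(f_{T-s_{1}},\dots,f_{T-s_{j}})\prod_{i}\psi(T-s_{i})
=O(e^{-\gamma T}).\label{eq:L2}
\end{equation}
The integrand on the left is nonnegative. Thus $E_{T}$ is exponentially small, in
mean square, on the whole cube of internal decay rates. We finish by showing that
it is not small near the origin, and that the two facts conflict when the cube is
too close to the origin.

Fix $0<\gamma'<\gamma$ and small $\epsilon,\ell>0$, and let
$I=[\alpha+\epsilon,\beta]$. For $b\in(-\epsilon,0)^{j}$ put
$F_{T}(\zeta)=E_{T}(b_{1}+\zeta,\dots,b_{j}+\zeta)$. By \eqref{eq:L2} and Fubini's
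theorem, $\sum_{T\in\mathbb N}e^{\gamma'T}\|F_{T}\|_{L^{2}(I)}^{2}<\infty$ for
almost every $b$. The Laplace transform $\int e^{b\cdot s}K(ds)$ is analytic and
not identically zero, so it is nonzero for almost every $b$. Fix $b$ with both
properties. By dominated convergence, $e^{T\sum_{i}b_{i}}F_{T}(0)$ tends to this
Laplace transform. Along integer $T$ we therefore have
\begin{equation}
\liminf_{T}|F_{T}(0)|>0,\qquad\|F_{T}\|_{L^{2}(I)}\le Ce^{-\gamma'T/2},\qquad
\sup_{\mathrm{Re}\,\zeta\ge-\ell}|F_{T}(\zeta)|\le Ce^{j(\ell+\epsilon)T}.
\label{eq:three}
\end{equation}

We apply the two-constants argument \cite{ransford}. Let $\omega$ be harmonic
measure at $0$ for the slit half plane
$\{\mathrm{Re}\,\zeta>-\ell\}\setminus I$. Its density on $I$ has inverse square
root singularities at the endpoints and is bounded elsewhere, so it lies in
$L^{4/3}$. The inequalities of Jensen and H\"older, applied to $|F_{T}|^{1/2}$,
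give $\int_{I}\log|F_{T}|\,d\omega\le\omega(I)\log\|F_{T}\|_{L^{2}(I)}+C$. Since
$\log|F_{T}(0)|\le\int\log|F_{T}|\,d\omega$, dividing by $T$ and using
\eqref{eq:three} yields
\begin{equation}
\omega(I)\,\gamma'\le2j(\ell+\epsilon).\label{eq:twoconst}
\end{equation}

To evaluate $\omega(I)$, set $\alpha'=\alpha+\epsilon+\ell$, $\beta'=\beta+\ell$
and
\[
\Lambda(\zeta)=\int_{0}^{\zeta}[(\alpha'^{2}-t^{2})(\beta'^{2}-t^{2})]^{-1/2}dt.
\]
This function maps the first quadrant onto a rectangle, sending the imaginary
axis and $[\alpha',\beta']$ to opposite sides. By reflection in the real axis,
\[
\omega(I)=\frac{\Lambda(\ell)}{\Lambda(\alpha')}
\ge\frac{2\ell}{\pi\alpha'}\sqrt{1-\alpha'^{2}/\beta'^{2}},
\]
where we used $\Lambda(\ell)\ge\ell/(\alpha'\beta')$ and
$\Lambda(\alpha')\le\frac{\pi}{2}(\beta'^{2}-\alpha'^{2})^{-1/2}$. Insert this in
\eqref{eq:twoconst}, and let $\epsilon\to0$, then $\ell\to0$ and
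$\gamma'\to\gamma$. Since $\alpha/\beta\le1/3$,
\[
\gamma\le\frac{\pi j\alpha}{\sqrt{1-\alpha^{2}/\beta^{2}}}<7j(1-\rho).
\]
As $j\le k$, this proves \eqref{eq:limit}, and with it both lower bounds.

\paragraph*{Readouts that attain the limit}

Neurons with the same recurrent input can sit at different points of the
nonlinearity, because their feedback weights differ. We combine such neurons so
that a common shift of their inputs cancels to high order. Given an integer
$k\ge1$, let $\mu$ be a bounded function with compact support such that
\begin{equation}
\int\phi\,\mu\,dx=A,\qquad\int\phi^{(a)}\mu\,dx=0\quad(1\le a<2k),\qquad
\Big|\int x\phi'\mu\,dx\Big|\le\frac A2.\label{eq:moments}
\end{equation}
Let $p_{A}$ be the density of $Aw$. Let $h(\eta)$ be the indicator of
$|\eta-\eta_{0}|\le1$, normalized to have mean one, with $\eta_{0}$ chosen below.
The readout and its norm are
\begin{equation}
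n=\frac{h(\eta)\,\mu(\xb)}{p_{A}(\xb-\eta)},\qquad
\|n\|^{2}=\E\Big[h(\eta)^{2}\int\frac{\mu(x)^{2}}{p_{A}(x-\eta)}\,dx\Big].
\label{eq:readout}
\end{equation}
Each weight depends only on the steady state and feedback weight of its own
neuron.

Split $v=x-\xb$ as $v_{0}w+v_{\perp}$, with $v_{\perp}\perp w$. The pair
$(\eta,v_{\perp})$ is independent of $w$. Integrating over $w$ first and using
\eqref{eq:moments},
\[
\ip n{\phi(\xb+v_{\perp})}=\E\Big[h(\eta)\int\phi(x+v_{\perp})\mu(x)\,dx\Big]
=A+O(\|v_{\perp}\|^{2k}).
\]
Consequently
\begin{equation}
z-A=\kappa v_{0}+O\big(|v_{0}|\,\|v\|+\|v\|^{2k}\big),\qquad
\kappa=\ip n{R'w}=\frac1A\int x\phi'\mu\,dx.\label{eq:flat}
\end{equation}
The range of $W$ is orthogonal to $w$, so $G^{OL}(\lambda)=\kappa/(1+\lambda)$.
The only possible outlier is $\kappa-1\le-1/2$. Thus $n$ is stable, and the
spectrum of $J$ lies in $\mathrm{Re}\,\lambda\le-(1-\rho)$.

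For each $0<\gamma<1-\rho$, sufficiently small inputs that stop at time zero then
give $\|v(t)\|\le Ce^{-\gamma t}$ for $t\ge0$. Projecting \eqref{eq:net} on $w$
gives $\dot v_{0}=-v_{0}+z-A$, that is,
\[
\dot v_{0}=\big(\kappa-1+O(e^{-\gamma t})\big)v_{0}+O(e^{-2k\gamma t}).
\]
So $v_{0}$, and by \eqref{eq:flat} also $z-A$, decays at every rate below
$\min\{1/2,2k\gamma\}$. We conclude that
\begin{equation}
\ts(n)\le\max\Big\{2,\frac{\tn}{2k}\Big\}.\label{eq:achieve}
\end{equation}
It remains to solve \eqref{eq:moments} at a small norm.

For erf, let $d=2k+1$ and take $\mu(x)=c_{d}\,e^{x^{2}}P_{d}(x/\sqrt d)$ on
$|x|\le\sqrt d$, with $P_{d}$ the Legendre polynomial. The functions $x\phi'$ and
$\phi^{(a)}$, $1\le a<2k$, are $e^{-x^{2}}$ times polynomials of degree below $d$,
so their integrals against $\mu$ vanish. To fix $c_{d}$, use
$e^{x^{2}}\erf x=\sum_{l\ge0}x^{2l+1}/\Gamma(l+\frac32)$. All moments of $P_{d}$ on
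$[-1,1]$ are nonnegative, and the $d$-th one is
$2^{d+1}(d!)^{2}/(2d+1)!\ge2^{1-d}/(2d+1)$. Hence
\[
\int_{-\sqrt d}^{\sqrt d}e^{x^{2}}\erf(x)\,P_{d}(x/\sqrt d)\,dx
\ge\frac{2^{1-d}\,d^{(d+1)/2}}{(2d+1)\,\Gamma(d/2+1)}\ge4^{-d}.
\]
So $0<c_{d}\le4^{d}A$, and \eqref{eq:readout} with $\eta_{0}=0$ gives
$\|n\|\le Ae^{C(A)k}$. Taking $k=\lfloor\log B/C(A)\rfloor$ in \eqref{eq:achieve}
completes the proof of \eqref{eq:mainerf}.

For tanh, let $d=2k$, and let $Q_{0},\dots,Q_{d}$ be the orthonormal Legendre
polynomials of the interval $[0,(1+d^{-2})^{-1}]$. Put
$U(t)=A\sum_{i}Q_{i}(1)Q_{i}(t)$ on this interval and zero elsewhere. Then
$\int PU\,dt=AP(1)$ for every polynomial $P$ of degree at most $d$. The standard
bound $0<P_{i}(\cosh\theta)\le e^{i\theta}$, $\theta\ge0$, gives
$P_{i}(1+2d^{-2})\le e^{2}$ for $i\le d$, and hence $\|U\|_{L^{2}}\le CAd$.

Take $\mu(x)=U(\tanh x)\,\phi'(x)$. For $a\ge1$, $\phi^{(a)}$ is a polynomial of
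degree $a+1$ in $t=\tanh x$ that vanishes at $t=1$. This gives the first two
conditions in \eqref{eq:moments}. For the third, expand
\[
x\phi'(x)=t-\sum_{l\ge1}\frac{2\,t^{2l+1}}{4l^{2}-1}.
\]
The terms of degree at most $d$ sum to $O(1/d)$ at $t=1$. The remaining terms are
$O(t^{d}/d)$ on $[0,1]$, which has $L^{2}$ norm $O(d^{-3/2})$. Thus
$\kappa=O(d^{-1/2})$, and the condition holds for all large $k$.

The support of $\mu$ is $[0,L]$ with $L=\frac12\log(2d^{2}+1)=\log k+O(1)$, and
$\int\mu^{2}dx\le CA^{2}d^{2}$. Choose $\eta_{0}=L\min\{\sigma^{2}/q,1/2\}$. Then
\eqref{eq:readout} gives
\[
\log\|n\|^{2}\le\frac{\eta_{0}^{2}}{2\sigma^{2}}+\frac{(L-\eta_{0})^{2}}{2A^{2}}
+C(A)L=\frac{L^{2}}{2q_{*}}+C(A)L.
\]
So $\|n\|\le AB$ holds with some $k\ge c(A)\,e^{2\sqrt{q_{*}\log B}}$, and
\eqref{eq:achieve} completes the proof of \eqref{eq:maintanh}.

\paragraph*{Ongoing input and multiple targets}

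The cancellation just constructed is tuned to a network that receives no further
input. A weak input at the time of measurement can expose the old perturbation
again, and this is how we prove \eqref{eq:mem}.

Let $n$ be any stable readout, with $j$ and $K$ as above, and let
$0<\gamma<1/\tm$. Let $u$ vanish for $t\ge2$, and let $\tilde u$ be any input on
other channels. The argument for \eqref{eq:fast}, applied to
$Z[\delta(u+\tilde u)]-Z[\delta\tilde u]$, gives
\[
\Phi_{j}[\Delta_{u}+\Delta_{\tilde u}](T)-\Phi_{j}[\Delta_{\tilde u}](T)
=O(e^{-\gamma T}),
\]
uniformly for bounded $u,\tilde u$. Replace $u$ by $\sqrt\theta\,u$, take the
coefficient of $\theta$, and polarize in $\Delta_{\tilde u}$. The support of
$\tilde u$ is unrestricted. By \eqref{eq:square} we may therefore put
$t\mapsto f_{i}(T-t)$ in the last $j-1$ arguments of $\Gamma_{T}$, for any fixed
compactly supported $C^{1}$ functions $f_{2},\dots,f_{j}$. Since $K\ne0$, these can
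be chosen so that the measure
\[
K'(ds_{1})=\int_{s_{2},\dots,s_{j}}K(ds)\prod_{i\ge2}f_{i}(s_{i})
\]
is nonzero. We obtain $(K'*f)(T)=O(e^{-\gamma T})$ for every reachable $f$.

Apply this to $f=D$, and to a smooth nonzero bump $f=f_{*}$ supported in $[-1,0]$.
Write $\hat f(\lambda)=\int e^{-\lambda t}f(t)\,dt$. Both $\hat K'\hat D$ and
$\hat K'\hat f_{*}$ extend holomorphically from $\mathrm{Re}\,\lambda>0$ to
$\mathrm{Re}\,\lambda>-\gamma$. The second is not identically zero, and
$\hat f_{*}$ is entire. So $\hat D$ extends meromorphically to this half plane. By
\eqref{eq:D}, however, $\hat D(\lambda)$ is an entire function plus
$\int\nu(a)(\lambda+a)^{-1}da$. It grows like $(\lambda+\alpha)^{-1/2}$ as
$\lambda\downarrow-\alpha$, which no function meromorphic at $-\alpha$ does. Hence
$\gamma\le\alpha=2/\tn$, which is \eqref{eq:mem}.

The lower bounds use nothing about $n$ beyond its norm and its stability at the
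target in question. They therefore hold at every stable target with
$1/2\le\rho<1$ of a network trained on any number of targets, by least squares,
FORCE or any other rule that is independent of the perturbing directions. The
construction \eqref{eq:readout} treats a single target.

In conclusion, a readout can hide the slow modes of a large Gaussian reservoir to
any finite order, but for tanh and erf neurons never to all orders. The price of
each further order is set by the way the nonlinearity saturates. The bounds
concern worst case decay rates, with $N\to\infty$ taken first, and give no lower
bound on the amplitude of the slow tail. They are consistent with the linear
theory of \cite{RB}, and show that its finite time constant extends to the full
response only at a diverging readout norm. The constant in the exponent of
\eqref{eq:maintanh} for $\sigma>A$ remains open, as does the case of
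perturbations known during training.

\section*{Supplemental Material: Limit of Finite Networks}

A \emph{program} is an expression built from $w$ and the $\xi_{c}$ by finitely
many multiplications by $W$ and coordinatewise applications of Lipschitz functions
of several arguments. A program $a$ defines a vector $a_{N}\in\R^{N}$ and an
element $a\in H$. We use the following case of Yang's master theorem
\cite[Theorem 5.4]{yang}: for any two programs, $\ip{a_{N}}{b_{N}}\to\ip ab$ almost
surely.

Restrict the Lipschitz functions to a countable family. It should contain $\phi$,
the linear maps with coefficients in $\mathbb Q(A,\sqrt q)$, and a dense subset of
$C_{0}(\R^{m})$ for each $m$. The closure in $H$ of the programs in $w$ alone is
$L^{2}$ of the $\sigma$-field they generate. It is invariant under $W$ and
contained in $H_{0}$, so it equals $H_{0}$.

For almost every sequence of reservoirs $(W_{N},w_{N})$, we have $\|W_{N}\|\le3g$
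for large $N$, and all the limits above hold almost surely over the $\xi_{c}$. Fix
such a sequence. Let $\xb_{N}$ be initial states with
$\lim_{l}\limsup_{N}\|\xb_{N}-(\xb_{l})_{N}\|=0$. An example is
$(\xb_{l_{N}})_{N}$ with $l_{N}\to\infty$ slowly. Such states solve the open loop
fixed point equation up to $o(1)$. Let $n_{N}$ be any vectors with
$\limsup_{N}\|n_{N}\|\le AB$. Both $\xb_{N}$ and $n_{N}$ may depend on the reservoir
but not on the $\xi_{c}$.

We claim that there are a subsequence and a readout $n\in H_{0}$, $\|n\|\le AB$,
with the following property. For every input, the output of the finite network
started at $\xb_{N}$ converges in probability to that of the mean field network
started at $\xb$, uniformly on bounded time intervals. Conversely, every
$n\in H_{0}$ arises in this way, with $\|n_{N}\|\to\|n\|$.

By a diagonal argument, along a subsequence $\ip{n_{N}}{b_{N}}$ converges for every
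program $b$ in $w$ alone. The limit is linear in $b$ and bounded by $AB\|b\|$. It
therefore equals $\ip nb$ for some $n\in H_{0}$ with $\|n\|\le AB$. For the
converse, approximate a given $n$ by programs $b^{l}$ and take
$n_{N}=b_{N}^{l_{N}}$ with $l_{N}\to\infty$ slowly.

Next we show that $\ip{n_{N}}{a_{N}}\to\ip na$ in probability for \emph{every}
program $a$. Choose a program $b$ in $w$ alone with $\|b-\E_{0}a\|\le\epsilon$. Let
$a^{1},\dots,a^{m}$ be copies of $a$ that use disjoint sets of channels. In $H$
they are conditionally independent and identically distributed given $\F_{0}$.
This follows by induction along the program: if $h^{i}$ are the copies of an
intermediate vector, then $Wh^{i}=W\E_{0}h+W(h^{i}-\E_{0}h)$, and the last terms lie
in $\G_{1}$, are orthogonal between copies, and have the same covariances within
each copy. The Gram matrix of the $a^{i}-b$ thus has norm at most
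$m\epsilon^{2}+\|a\|^{2}$, and so
\[
\sum_{i=1}^{m}\ip{n_{N}}{a_{N}^{i}-b_{N}}^{2}
\le(AB)^{2}\big(m\epsilon^{2}+\|a\|^{2}\big)+o(1).
\]
The $m$ terms have the same law, so
$\limsup_{N}\E\min\{1,\ip{n_{N}}{a_{N}-b_{N}}^{2}\}
\le(AB)^{2}(\epsilon^{2}+\|a\|^{2}/m)$. Let $m\to\infty$ and $\epsilon\to0$, and use
$\ip na=\ip n{\E_{0}a}$.

Finally, write $v_{N}\rightsquigarrow v$ if for each $\epsilon>0$ there is a program
$a$ with $\|v-a\|\le\epsilon$ and $\Pr(\|v_{N}-a_{N}\|\le\epsilon)\to1$. This
relation is preserved by $\phi$, by $W$, and by linear combinations whose
coefficients converge in probability to constants. By the previous step it implies
$\ip{n_{N}}{v_{N}}\to\ip nv$ in probability. Since $\xb_{N}\rightsquigarrow\xb$, it
holds at every step of an Euler scheme for \eqref{eq:net}, feedback included. The
vector fields are Lipschitz uniformly in $N$, so by Gronwall's inequality the Euler
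error on a bounded interval tends to zero with the step size, uniformly in large
$N$. This proves the claim.

\end{document}
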